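# A grid-independent mixing bound for the discretized Dirichlet sampler, and its dependence on the parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Markov chain of Matsui, Motoki and Kamatani for the discretized Dirichlet distribution with parameters $u_1,\dots,u_n>0$ and grid size $1/\Delta$. They bounded its mixing time by $(1/2)n(n-1)\ln((\Delta-n)\varepsilon^{-1})$. Put $U=\max\{2,u_1,\dots,u_n\}$ and $\kappa=1+(\sum_iu_i+n/\ln\Delta)/U$. For all parameters we prove the bound $O(n^2\ln(nU/\varepsilon))$, which involves neither the grid nor the smallest parameter. If the parameters are bounded above, or if $\Delta$ exceeds a fixed power of $nU$, we improve this to $O(n^2\kappa^{-1}\ln(nU/\varepsilon))$. Under either assumption and $\Delta\ge2n$, we also prove the lower bound $\Omega(n^2\kappa^{-1}\ln(1+\kappa))$ at $\varepsilon=1/4$. In particular, for bounded parameters with mean $\bar u$ and $2n\le\Delta\le\exp(n^{1-\gamma})$, where $\gamma>0$ is fixed, the mixing time is $\Theta(n\ln n\cdot\min\{1/\bar u,\ln\Delta\})$.

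## 1 Introduction

Bayesian methods in statistical genetics draw Dirichlet random vectors many times in a single run (see [12] for example). The parameters are typically prior weights plus observed counts, so very small and very large values can occur together. A guarantee for a sampler should therefore cover unequal parameters.

Matsui, Motoki and Kamatani [10] introduced a Markov chain which resamples two random coordinates of a discretized Dirichlet vector. Using path coupling [1], they proved the mixing time bound
$$(1/2)n(n-1)\ln((\Delta-n)\varepsilon^{-1}).$$
Their simulations, with all parameters equal to 1, suggested that the true mixing time is insensitive to $\Delta$ and roughly linear in $n$. Later work gave a perfect sampler [9] and a bound of the same form for separable log-concave weights [7]. We know of no better published bound for this chain with general parameters. Inserting the coupling of [10] into a theorem of Caputo, Münch and Salez [3] gives $O(n^2(\ln(nU/\varepsilon)+\ln\ln\Delta))$, with $U$ as in the abstract. This is still quadratic and still depends on the grid.

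More is known for equal parameters. On the continuous simplex, the bound $O(n\ln n)$ is due to Smith [14] for the uniform distribution and to Caputo, Labbé and Lacoin [2] for a fixed common parameter at least 1. For the parameter $1/2$ it follows from work on Kac's walk [11, 6]. Closest to our problem, Chen et al. [5] treat the discrete uniform distribution on any graph. Their result gives $O(n\ln n)$, uniformly in $\Delta$, for the chain of [10] with $u_1=\dots=u_n=1$. Symmetric beta-binomial splitting is studied in [13], and spectral gaps of continuous and beta-binomial chains with unequal parameters in [8, 4]. In all these models a pair is split according to a random proportion whose law does not depend on the sum of the pair. The chain of [10] has no such representation in general.

In this paper we remove $\Delta$ from the bound for all parameters, at the cost of a logarithm of the largest parameter. When $\Delta\ge 2n$ and either the parameters are bounded above or the grid is polynomially fine, we determine the mixing time up to one logarithmic factor. For bounded parameters and $2n\le\Delta\le\exp(n^{1-\gamma})$ we determine it up to a constant factor. None of these results requires a lower bound on the parameters.

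We follow one additional unit of mass (a second-class particle) and study the law of its position given the rest of the process. Second moments of such conditional laws are used in [5] for the uniform case, and the plan of combining contraction with a separate smoothing argument goes back to [14]. We add two ingredients. The first is a potential function combining the $\ell^1$ and $\ell^2$ norms, which needs only rough estimates for a single pair. The second is a density bound that does not depend on the grid. The theorem of [3] joins the two.

## 2 Markov Chain for the Sampler and Main Theorems

Let $n\ge2$ and $u_1,\dots,u_n>0$. For an integer $m\ge n$, let $\Omega_m$ be the set of positive integer vectors of length $n$ with sum $m$. Let $g_m$ be the distribution on $\Omega_m$ proportional to $\prod_ix_i^{u_i-1}$. We fix an integer $\Delta>n$. The discretized Dirichlet distribution is $g=g_\Delta$ on $\Omega=\Omega_\Delta$.

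For an integer $b\ge2$ and $\alpha,\beta>0$, define
$$f_b(k\mid\alpha,\beta)=\Sigma_b^{-1}k^{\alpha-1}(b-k)^{\beta-1}\qquad(1\le k\le b-1),$$
where $\Sigma_b$ is the normalizing sum. Write $F_b$ for the cumulative distribution function. The chain $\mathcal M$ of [10] moves from $X^t$ as follows.

**Step 1:** Choose a pair $i<j$ uniformly at random.

**Step 2:** Set $b=X^t_i+X^t_j$ and draw $K$ from $f_b(\cdot\mid u_i,u_j)$.

**Step 3:** Obtain $X^{t+1}$ by replacing coordinates $i,j$ with $K,\ b-K$.

On each $\Omega_m$ this chain is irreducible, aperiodic and reversible with respect to $g_m$. We write $P$ for its transition matrix and $P^t_x$ for its law after $t$ steps from $x$. The mixing time $\tau(\varepsilon)$ is the least $t$ such that $\mathrm d_{TV}(P_x^{t'},g)\le\varepsilon$ for all $x\in\Omega$ and $t'\ge t$. Put
$$u_0=\sum_{i=1}^nu_i,\qquad U=\max\{2,u_1,\dots,u_n\},\qquad\kappa=1+\frac{u_0+n/\ln\Delta}{U}.$$
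Then $1\le\kappa\le2n$. The letters $C,c$ denote positive absolute constants, which may change from line to line. The positive constants $C_U,c_U$ depend only on an upper bound for $U$.

**Theorem 1.** *Let $0<\varepsilon<1$.*

*(a) For all parameters and all $\Delta$, $\ \tau(\varepsilon)\le Cn^2\ln(nU/\varepsilon)$.*

*(b) For all parameters and all $\Delta$, $\ \tau(\varepsilon)\le C_U\,n^2\kappa^{-1}\ln(n/\varepsilon)$.*

*(c) If $\Delta\ge(nU)^C$, then $\ \tau(\varepsilon)\le Cn^2\kappa^{-1}\ln(nU/\varepsilon)$.*

**Theorem 2.** *If $\Delta\ge2n$, then $\tau(1/4)\ge c_U\,n^2\kappa^{-1}\ln(1+\kappa)$. If $\Delta\ge(nU)^C$, then $c_U$ can be replaced by an absolute constant.*

The next statement is immediate from Theorem 1(b) and Theorem 2.

**Corollary 1.** *Suppose that $\Delta\ge2n$ and $u_0+n/\ln\Delta\ge n^\gamma$, where $\gamma>0$. Then, with $\bar u=u_0/n$,*
$$\tau(1/4)=\Theta\big(n\ln n\cdot\min\{1/\bar u,\ \ln\Delta\}\big).$$
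*The implied constants depend only on $\gamma$ and an upper bound for $U$.*

For bounded parameters whose mean is bounded away from zero, the mixing time is thus $\Theta(n\ln n)$ for every $\Delta\ge2n$. For small parameters the grid does matter. If all $u_i=1/n$, the mixing time is $\Theta(n\ln n\ln\Delta)$ for $2n\le\Delta\le e^{\sqrt n}$. By Theorem 2 it is at least $cn^2$ for $\Delta\ge e^n$, so the factor $n^2$ in Theorem 1(a) is needed.

Theorem 1(c) also passes to the continuous chain, which splits the chosen pair in a $\mathrm{Beta}(u_i,u_j)$ proportion.

**Corollary 2.** *For all positive parameters, the continuous chain on the open simplex has mixing time at most $Cn^2(1+u_0/U)^{-1}\ln(nU/\varepsilon)$.*

We use two known results. The first is Lemma 2 of [10], written in terms of $F_b$.

**Lemma 1 ([10]).** *For all $\alpha,\beta>0$, $b\ge2$ and $1\le k\le b-1$, we have $F_b(k-1)\le F_{b+1}(k)\le F_b(k)$.*

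Let $\mathrm d(x,y)=\frac12\|x-y\|_1$. Let $\mathrm d_W(\mu,\mu')$ be the minimum of $\mathrm E[\mathrm d(X,Y)]$ over couplings of $\mu$ and $\mu'$, and let $H(\mu\mid g)=\sum_x\mu(x)\ln(\mu(x)/g(x))$. The second result is the reversible case of Theorem 1 of [3].

**Lemma 2 ([3]).** *Let $P'$ be an irreducible transition matrix on $\Omega$, reversible with respect to $g$. Suppose that any two rows $P'(x,\cdot)$, $P'(y,\cdot)$ have a coupling $(X,Y)$ with $\mathrm d(X,Y)\le\mathrm d(x,y)$ almost surely. If $\mathrm d_W(\mu P',\mu'P')\le\rho\,\mathrm d_W(\mu,\mu')$ for all $\mu,\mu'$, then $H(\mu P'\mid g)\le\rho H(\mu\mid g)$ for all $\mu$.*

## 3 Analysis of Mixing Time

We abbreviate
$$N=n(n-1)/2,\qquad D=nU,\qquad a_i=u_i+1/\ln\Delta .$$

### 3.1 Joint process

We run several copies of $\mathcal M$, possibly with different totals. All copies use the same pair at Step 1. At Step 2 they use the same uniform variable $\omega\in(0,1)$ and take $K=\min\{k:F_b(k)\ge\omega\}$. By Lemma 1, raising $b$ by one raises one of $K,\ b-K$ by one and leaves the other unchanged. Hence the joint process preserves the coordinatewise order and never increases $\mathrm d$.

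Let $e_i$ be the $i$th unit vector. Copies started from $z$ and $z+e_i$ have the form $Z^t$ and $Z^t+e_{I^t}$. We call $I^t$ the position of the *extra unit*. Put
$$A(k)=F_b(k)-F_{b+1}(k),\qquad p(k)=A(k)/f_b(k)\in[0,1].$$

Condition on the chosen pairs and the whole trajectory of $Z$. The variables $\omega$ are then independent and uniform on the intervals $(F_b(K-1),F_b(K)]$. So $I^t$ is conditionally a Markov chain. When it lies in the chosen pair $i<j$, it moves to $i$ with probability $p(K)$ and to $j$ otherwise. These two probabilities do not depend on which member of the pair is listed first.

Consequently the conditional law of $I^t$, and any linear combination $v^t$ of such laws, evolves by
$$(v_i,v_j)\mapsto\big(\xi(v_i+v_j),\ (1-\xi)(v_i+v_j)\big)\tag{1}$$
with $\xi=p(K)$. The state itself evolves by (1) with $\xi=K/b$. The map (1) never increases $\|v\|_1$. Coupling two extra units optimally at time $t$, given the pairs and $Z$, we obtain
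$$\mathrm d_W(P^t_{z+e_i},P^t_{z+e_j})\le\tfrac12\mathrm E\|v^t\|_1\qquad(Z^0=z,\ v^0=e_i-e_j).\tag{2}$$

The next two lemmas concern a single pair and are proved in the Appendix. In both, $K$ has law $f_b(\cdot\mid\alpha,\beta)$ and $L=b-K$.

**Lemma 3.** *Let $0<\alpha,\beta\le U$ and $\theta,s>0$. Then $\mathrm E[p(K);K<\theta b]\le3U\theta$. If $\alpha\ge1$, then $\Pr[K\le s]\le24Us/b$.*

Let $b_0=C_0U^{10}$, where $C_0$ is a large absolute constant. A pair is *regular* if both of its parameters are at most 2 or its sum $b$ is at least $b_0$.

**Lemma 4.** *Let $0<\alpha\le\beta\le U$ and $\hat\alpha=\alpha+1/\ln b$. Both $\xi=K/b$ and $\xi=p(K)$ satisfy*
$$\mathrm E[\xi(1-\xi)]\ge c_0\frac{\hat\alpha}U,\qquad\mathrm E[\xi(1-\xi)]\ge c_0\frac\beta U\mathrm E[\xi],\qquad\mathrm E[1-\xi]\ge c_0.\tag{3}$$
*Moreover,*
$$\mathrm E\ln\frac b{\max\{K,L\}}\le\frac{\hat\alpha}{c_0},\qquad\text{and}\qquad\mathrm E\ln\frac bL\le\frac{\hat\alpha}{c_0\beta}\ \text{ if }\beta>\tfrac12.\tag{4}$$
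*Here $c_0\in(0,1/2]$ depends only on an upper bound for $U$. For regular pairs it is an absolute constant.*

### 3.2 Contraction

A coordinate is *fed* at a step if it belongs to the chosen pair and the sum of that pair is at least $\Delta/(2n)$. We call $\lambda>0$ a *rate* if the following hold for all $t\ge0$.

**(R1)** For every $Z^0\in\Omega_{\Delta-1}\cup\Omega_\Delta$ and every $v^0$ with sum zero, $\mathrm E\|v^t\|_1\le De^{-\lambda t/N}\|v^0\|_1$.

**(R2)** For every $X^0\in\Omega$ and every $j$, the probability that $j$ is not fed in the first $t$ steps is at most $De^{-\lambda t/N}$.

**Lemma 5.** *(a) The number 1 is a rate. (b) The number $c_U\kappa$ is a rate. (c) If $\Delta\ge D^C$, then $c\kappa$ is a rate.*

*Proof.* Primes denote values after one step, and one-step expectations are conditional on the present.

**(a)** Let $v\ne0$ have sum zero and put $s=\|v\|_1$. A pair with $v_i>0>v_j$ lowers $s$ by $2\min\{|v_i|,|v_j|\}$, and all other pairs leave $s$ unchanged. Thus
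$$N\,\mathrm E[s-s']=2\sum_{v_i>0>v_j}\min\{|v_i|,|v_j|\}.\tag{5}$$
The positive and negative parts of $v$ both have mass $s/2$. So each minimum is at least $2|v_iv_j|/s$, and (5) is at least $s$. This gives (R1). In every state at least one pair feeds $j$, which gives (R2).

**(b)** Put
$$h_i=1-\frac{c_0u_i}{2U}\in[\tfrac12,1],\qquad S(v)=\sum_ih_iv_i^2,\qquad c_1=c_0^2/2,\qquad\lambda_0=c_1\kappa.$$
Consider (1) with either choice of $\xi$. Let $\xi_i$ and $\xi_j=1-\xi_i$ be the shares of the two coordinates, and put $q=\mathrm E[\xi_i\xi_j]$. Then
$$\eta:=\mathrm E[h_i\xi_i^2+h_j\xi_j^2]=h_i+(h_j-h_i)\mathrm E[\xi_j]-(h_i+h_j)q.$$
We apply (3), using $b\le\Delta$.

(Case 1) If $u_j\le u_i$, then $(h_j-h_i)\mathrm E[\xi_j]\le q/2$ and $q\ge c_0a_j/U$.

(Case 2) If $u_j>u_i$, then $(h_j-h_i)\mathrm E[\xi_j]\le-c_1(a_j-a_i)/U$ and $q\ge c_0a_i/U$.

In both cases $0\le\eta\le h_i-c_1a_j/U$. The same holds with $i,j$ exchanged. The expected change of $S$ when this pair is chosen is therefore
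$$\eta(v_i+v_j)^2-h_iv_i^2-h_jv_j^2\le-\frac{c_1}U(a_jv_i^2+a_iv_j^2)+2|v_iv_j|.\tag{6}$$
We sum over pairs. Since $\sum_{j\ne i}a_j/U\ge\kappa-3$, $\ 2\sum_{i<j}|v_iv_j|=\|v\|_1^2-\|v\|_2^2$ and $3c_1\le1$, we get
$$N\,\mathrm E[S(v')-S(v)]\le-\lambda_0\|v\|_2^2+\|v\|_1^2.\tag{7}$$

Inequality (7) is useful when $v$ is concentrated, whereas (5) is large when $v$ is spread out. Indeed, for $v\neq0$ with sum zero, the Cauchy–Schwarz inequality gives
$$N\,\mathrm E[s-s']\ge2\sum_{v_i>0>v_j}\frac{|v_iv_j|}{|v_i|+|v_j|}\ge\frac{2(s/2)^4}{(s/2)\|v\|_2^2}=\frac{s^3}{4\|v\|_2^2}.$$
Put $\Phi=S(v)+8s^2/\lambda_0$. Using $s^2-s'^2\ge s(s-s')$ and then the AM–GM inequality,
$$N\,\mathrm E[\Phi'-\Phi]\le-\lambda_0\|v\|_2^2+s^2-\frac{2s^4}{\lambda_0\|v\|_2^2}\le-\frac{\lambda_0}2\|v\|_2^2-s^2\le-\frac{\lambda_0}8\Phi.\tag{8}$$
Hence $\mathrm E\|v^t\|_1^2\le(1+\lambda_0/8)e^{-\lambda_0t/(8N)}\|v^0\|_1^2$. Since $1+\lambda_0/8\le n$, (R1) holds with $\lambda=\lambda_0/16$.

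We turn to (R2). In a state $x\in\Omega$, the coordinates of size at least $\Delta/(2n)$ carry mass at least $\Delta/2$. By Cauchy–Schwarz there are at least $\Delta^2/(4\|x\|_2^2)$ of them, so at least $\Delta^2/(8\|x\|_2^2)$ pairs feed $j$. Let $\Psi=S(x)+36\Delta^2/\lambda_0$ until $j$ is first fed, and $\Psi=0$ afterwards. Before $j$ is fed, (7) gives
$$N\,\mathrm E[\Psi'-\Psi]\le-\lambda_0\|x\|_2^2+2\Delta^2-\frac{9\Delta^4}{2\lambda_0\|x\|_2^2}\le-\frac{\lambda_0}2\|x\|_2^2-\Delta^2\le-\frac{\lambda_0}{36}\Psi.\tag{9}$$
We have included a spare term $\Delta^2$ for use in (c). The probability in (R2) is thus at most $(1+\lambda_0/36)e^{-\lambda_0t/(36N)}$, and $\lambda_0/36$ is a rate.

**(c)** Now let $c_0$ be the absolute constant for regular pairs. For the evolution of the state itself, an irregular pair violates (6) by at most $2b_0^2$. Since $2Nb_0^2\le\Delta^2$, inequality (9) remains valid, and (R2) follows.

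For (R1) we show that irregular pairs are rare after an initial period. Put
$$T=\lceil C_1N\kappa^{-1}\ln D\rceil,\qquad B=24n^3UT\le24C_1D^6.$$
Choose the absolute constant $C_1$ so large that $ne^{-\lambda_0T/(16N)}\le B^{-3}$. Then choose $C$ so large that $\Delta\ge D^C$ implies $Bb_0\ln m\le m/B^3$ for $m\in\{\Delta-1,\Delta\}$.

Call a coordinate $i$ *heavy* if $u_i>2$. Call a state *bad* if some heavy coordinate is below $b_0$. In a state that is not bad, every pair is regular. We apply (8) until the first bad state, and use $\|v^T\|_1\le\|v^0\|_1$ if one occurs. For every initial state with total at most $\Delta$ and every $v^0$ with sum zero, this gives
$$\mathrm E\|v^T\|_1\le\big(B^{-3}+\Pr[Z^t\text{ is bad for some }t<T]\big)\|v^0\|_1.\tag{10}$$

In $\Omega_k$, each coordinate belongs to a pair with sum at least $k/n$. Under $g_k$, the law of a pair given the other coordinates is $f_b$. By Lemma 3, a fixed heavy coordinate is therefore at most $s$ with probability at most $24n^2Us/k$. For a stationary copy $Y$ on $\Omega_k$, a union bound gives
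$$\Pr[Y_i^t\le s\text{ for some heavy }i\text{ and some }t<T]\le Bs/k.\tag{11}$$

Let $z\in\Omega_m$ with $m\in\{\Delta-1,\Delta\}$. Choose integer vectors
$$z-(1,\dots,1)=\zeta^n\ge\zeta^{n+1}\ge\dots\ge\zeta^m=0$$
whose consecutive differences are unit vectors. Let $\pi_k$ be the law of $Y+\zeta^k$, where $Y$ has law $g_k$. Then $\pi_n$ is the point mass at $z$, and $\pi_m=g_m$.

Any stationary distribution of the finite chain $(Z^t,I^t)$ provides a pair $(Y,I)$ such that $Y$ has law $g_k$ and $Y+e_I$ has law $g_{k+1}$. Thus $\pi_k$ and $\pi_{k+1}$ are each obtained by adding one extra unit to $Z^0=Y+\zeta^{k+1}$. In the joint process, $Z^t$ dominates the stationary copy started from $Y$. By (2), (10) and (11),
$$\mathrm d_W(\pi_kP^T,\pi_{k+1}P^T)\le B^{-3}+Bb_0/k.$$
Summing over $n\le k<m$ gives $\mathrm d_W(P_z^T,g_m)\le2m/B^3$.

Now start $Z$ from $z$. By Markov's inequality we can couple $Z^T$ with a stationary state so that their distance exceeds $m/B^2$ with probability at most $2/B$. Continue with the joint process, under which the distance does not increase. Suppose the distance is at most $m/B^2$ and $Z^t$ is bad for some $T\le t<2T$. Then the stationary copy has a heavy coordinate of size at most $b_0+m/B^2\le2m/B^2$. By (11), this has probability at most $2/B$.

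Applying (10) from time $T$, we conclude that
$$\mathrm E\|v^{2T}\|_1\le(B^{-3}+4/B)\|v^0\|_1\le D^{-1}\|v^0\|_1.$$
This holds for every $z$, so iteration gives $\mathrm E\|v^t\|_1\le D^{1-t/(2T)}\|v^0\|_1$. Since $(\ln D)/(2T)\ge c\kappa/N$, (R1) follows. □

### 3.3 Removing the grid size

**Lemma 6.** *Let $\lambda\ge1$ be a rate, let $0<\varepsilon<1$, and put $T=\lceil N\lambda^{-1}\ln(8nD/\varepsilon)\rceil$. For every $X^0\in\Omega$ there is an event $\mathcal G$, determined by the first $2T$ steps, such that $\Pr[\mathcal G]\ge1-\varepsilon/2$ and*
$$\Pr[X^{2T}=y\mid\mathcal G]\le\exp\big((D/\varepsilon)^C\big)\,g(y)\qquad(y\in\Omega).$$

*Proof.* We compare the chain with a product measure. For real $s\ge1$, put $W_\alpha(s)=\sum_{1\le l\le s}l^{\alpha-1}$. Define
$$\nu_i(k)=\frac{k^{u_i-1}}{W_{u_i}(\Delta)},\qquad G_i(s)=\frac{W_{u_i}(s)}{W_{u_i}(\Delta)},\qquad\psi_i=\nu_i(\Delta),\qquad\psi=\max_i\psi_i.$$
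Thus $\nu_i$ is a probability distribution on $\{1,\dots,\Delta\}$ with distribution function $G_i$. We also put
$$\Gamma=6^U,\qquad\theta=\frac{\varepsilon}{64nT\Gamma^2},\qquad\sigma=\theta^{2n+2T},\qquad\Lambda=\frac{\Gamma^3}{\theta\sigma^2}.$$

**(i) Elementary estimates.** Comparing the terms $2l$ and $2l+1$ with the term $l$ gives
$$G_i(2s)\le(1+2\cdot3^U)G_i(s)\le\Gamma G_i(s).\tag{12}$$

Next let $1\le k\le\Delta$ and $m=\lfloor\Delta/k\rfloor\ge\Delta/(2k)$. At least $m/2$ integers in $((l-1)m,lm]$ are at least $lm/2$. Hence $W_{u_i}(\Delta)\ge2^{-U-1}m^{u_i}W_{u_i}(k)$, and so $G_i(k)\le\Gamma(k/\Delta)^{u_i}$. Since $\nu_i(k)=\psi_i(k/\Delta)^{u_i-1}$, we get
$$\Gamma^{-1}G_i(k)\,\psi_i\Delta/k\le\nu_i(k)\le\psi_i\Delta/k.\tag{13}$$

An update of $\{i,j\}$ with sum $b$ produces the values $(k,l)$ with probability $\nu_i(k)\nu_j(l)/(\nu_i*\nu_j)(b)$. Keeping only the terms with $l\le b/2$ in the convolution gives
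$$(\nu_i*\nu_j)(b)\ge2^{-U}\nu_i(b)G_j(b/2)\ge\Gamma^{-2}\nu_i(b)G_j(b).\tag{14}$$
The same holds with $i,j$ exchanged. By (13) and (14), if $G_i(b),G_j(b)\ge\sigma$ and $k\ge\theta b$, then
$$\frac{\nu_i(k)\nu_j(l)}{(\nu_i*\nu_j)(b)}\le\Lambda\,\frac{\psi_i}{\max\{\psi_i,\psi_j\}}\,\nu_j(l).\tag{15}$$

**(ii) No coordinate is too small.** Say that a coordinate $j$ of the chosen pair *drops* if its new value $l$ satisfies $G_j(l)<\theta G_j(b)$. By (12), this forces $l\le b/2$. By (14), each such value has probability at most $2\Gamma^2\nu_j(l)/G_j(b)$. So $j$ drops with probability at most $2\Gamma^2\theta$, and some drop occurs in the first $2T$ steps with probability at most $8T\Gamma^2\theta\le\varepsilon/8$.

By (R2), all coordinates are fed by time $T$, except with probability at most $\varepsilon/8$. When $j$ is fed, (12) gives $G_j(b)\ge\Gamma^{-2n}\ge\theta^{2n}$. In the absence of drops, this update and each later one lose at most a factor $\theta$. Hence, with probability at least $1-\varepsilon/4$,
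$$G_j(X_j^t)\ge\sigma\qquad\text{for all }j\text{ and all }T\le t\le2T.\tag{16}$$

**(iii) All coordinates lead to a common one.** A *path* is a sequence of coordinates indexed by the times $T,\dots,2T$, subject to two rules. If it is outside the chosen pair, it stays where it is. If it is inside, its next position is a member of the pair whose new value is at least $\theta b$. Let $J_i$ be the set of endpoints of paths starting at $i$.

Add an extra unit to $X^T$ at $i$. Let $\mu_i$ be the law of its position at time $2T$, given the pairs and the trajectory of $X$. By Lemma 3, applied to both members of the pair, the unit fails to follow a path with probability at most $6U\theta T$. Thus $\mathrm E[\mu_i(J_i^c)]\le6U\theta T$.

If $\bigcap_iJ_i=\emptyset$, then $\sum_i\mu_1(J_i^c)\ge1$. By (R1), this has probability at most
$$\sum_i\mathrm E\big[\mu_i(J_i^c)+\tfrac12\|\mu_1-\mu_i\|_1\big]\le n\big(6U\theta T+De^{-\lambda T/N}\big)\le\varepsilon/4.$$
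Let $\mathcal G$ be the event that (16) holds and $\bigcap_iJ_i\ne\emptyset$. Then $\Pr[\mathcal G]\ge1-\varepsilon/2$.

**(iv) The density bound.** Condition on the pairs chosen between times $T$ and $2T$. A *schedule* is a sequence of sets $R_T=\{1,\dots,n\},R_{T+1},\dots,R_{2T}$ which ends in a singleton and obeys the following rules.

(Case 1) If the chosen pair is disjoint from $R_t$, then $R_{t+1}=R_t$.

(Case 2) Otherwise one member $i$ of the pair $\{i,j\}$ is *retained*, and $R_{t+1}=(R_t\setminus\{i,j\})\cup\{i\}$.

There are at most $2^T$ schedules. For a fixed schedule, let $\mathcal E_t$ be the event that, up to time $t$, the inequalities (16) hold and every retained coordinate receives at least $\theta b$.

On $\mathcal G$, the event $\mathcal E_{2T}$ occurs for some schedule. To see this, take $r\in\bigcap_iJ_i$. We keep the property that every element of $R_t$ can be continued to $r$ by a path. In Case 2 it suffices to retain the next position of such a path from a member of the pair that lies in $R_t$. At the end $R_{2T}=\{r\}$.

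Fix a schedule ending in $\{r\}$. We claim that, for all values $y_k\in\{1,\dots,\Delta\}$,
$$\Pr\big[\mathcal E_t,\ X_k^t=y_k\text{ for all }k\notin R_t\big]\le M_t\prod_{k\notin R_t}\nu_k(y_k).\tag{17}$$
Here $M_T=1$, and $M_{t+1}/M_t$ equals 1 in Case 1 and $\Lambda\psi_i/\max\{\psi_i,\psi_j\}$ in Case 2.

The claim is trivial at $t=T$. In Case 1, the update involves only coordinates outside $R_t$. It resamples the pair from $\nu_i\otimes\nu_j$ conditioned on its sum, so it preserves the bound. In Case 2, first sum (17) over the values of those of $i,j$ that lie outside $R_t$. This gives the corresponding bound for the coordinates outside $R_t\cup\{i,j\}$, which do not change. On $\mathcal E_t$ and given the past, (15) bounds the probability that $j$ receives $y_j$ while $i$ receives at least $\theta b$. Multiplying the two bounds proves (17) at time $t+1$.

In Case 2, the quantity $\max_{k\in R_t}\psi_k$ is multiplied by at least $\psi_i/\max\{\psi_i,\psi_j\}$. It starts at $\psi$ and ends at $\psi_r$, so $M_{2T}\le\Lambda^T\psi_r/\psi$.

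Let $y\in\Omega$ be a possible value of $X^{2T}$ on $\mathcal E_{2T}$. By (13) and (16), $\psi_r\le\Gamma\nu_r(y_r)/\sigma$. Every $x\in\Omega$ has a coordinate $x_i\ge\Delta/n$, which is determined by the other coordinates and satisfies $\nu_i(x_i)\le n\psi$. Hence $\sum_{x\in\Omega}\prod_k\nu_k(x_k)\le n^2\psi$, that is, $\prod_k\nu_k(y_k)\le n^2\psi\,g(y)$. With (17), this gives
$$\Pr[\mathcal E_{2T},\ X^{2T}=y]\le\Lambda^T\Gamma\sigma^{-1}n^2g(y).$$

Sum over schedules, average over the pairs, and divide by $\Pr[\mathcal G]\ge1/2$. We obtain
$$\Pr[X^{2T}=y\mid\mathcal G]\le2(2\Lambda)^T\Gamma\sigma^{-1}n^2g(y).$$
Since $\lambda\ge1$, both $T$ and $\ln(1/\theta)$ are bounded by fixed powers of $D/\varepsilon$. So is the logarithm of the factor in front of $g(y)$. □

*Proof of Theorem 1.* Let $1\le\lambda\le2n$ be a rate. Any $x,y\in\Omega$ are joined by $\mathrm d(x,y)$ moves of a single unit. By (2), (R1) and the triangle inequality, $P^t$ contracts $\mathrm d_W$ by the factor $De^{-\lambda t/N}$. The joint process never increases $\mathrm d$, so Lemma 2 applies to $P^t$.

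Let $\mu$ be the law of $X^{2T}$ given $\mathcal G$ in Lemma 6. Then $H(\mu\mid g)\le(D/\varepsilon)^C$. By Lemma 2 and Pinsker's inequality,
$$\mathrm d_{TV}(P_x^{2T+t},g)\le\frac\varepsilon2+\mathrm d_{TV}(\mu P^t,g)\le\frac\varepsilon2+\sqrt{De^{-\lambda t/N}(D/\varepsilon)^C}.$$
Hence $\tau(\varepsilon)\le Cn^2\lambda^{-1}\ln(D/\varepsilon)$. By Lemma 5 we may take $\lambda=1$ for (a), $\lambda=\max\{1,c_U\kappa\}$ for (b), and $\lambda=\max\{1,c\kappa\}$ for (c). □

*Proof of Corollary 2.* Let $\Delta\to\infty$, with $X^0/\Delta$ converging to the given starting point. By convergence of Riemann sums, $K/b$ converges in law to $\mathrm{Beta}(u_i,u_j)$ as $b\to\infty$, and the rescaled $g$ converges to the Dirichlet distribution. By induction on $t$, $X^t/\Delta$ converges in law to the continuous chain at time $t$. Total variation distance is lower semicontinuous under weak convergence, and $\kappa\ge1+u_0/U$. The claim follows from Theorem 1(c). □

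## 4 Lower Bound of Mixing Time

We compare a concentrated initial state with a balanced one.

*Proof of Theorem 2.* Since $|\Omega|\ge2$, we have $\tau(1/4)\ge1$. So we may assume that $n$ exceeds a large absolute constant. Put
$$\ell=\frac{\Delta}{4\kappa^{1/4}},\qquad t=\Big\lfloor\frac{c_0N\ln(1+\kappa)}{160\kappa}\Big\rfloor.$$
Since $\kappa\le2n\le\Delta$, we have $\ell\ge\sqrt\Delta$. We use Lemma 4 only for pairs with sum $b\ge\ell$. These satisfy $1/\ln b\le2/\ln\Delta$. If $\Delta\ge D^C$ they are also regular, so that $c_0$ is absolute.

First, place mass $\Delta-n+1\ge\Delta/2$ on a coordinate with the largest parameter, and call it the *leader*. If $U>2$, the leader never changes. If $U=2$, then after each update involving the leader, the member of the pair with the larger new value becomes the leader. The *loss* at an update involving the leader is $\ln(b/x')\ge0$, where $x'$ is the leader's new value. The logarithm of the leader's value falls by at most the loss.

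While the leader's value is at least $\ell$, (4) bounds the expected loss per step by
$$\frac1N\sum_j\frac{4a_j}{c_0U}\le\frac{4\kappa}{c_0N}.$$
To fall below $\ell$, the leader needs a total loss of at least $\ln(2\kappa^{1/4})\ge\frac14\ln(1+\kappa)$. By Markov's inequality, $\Pr[\max_iX_i^t\ge\ell]\ge9/10$.

Second, start from a state whose coordinates are all at most $2\Delta/n$. An update raises $\|x\|_2^2$ by at most $2x_ix_j$, so $\mathrm E\|X^t\|_2^2\le\Delta^2(2/n+t/N)$. For large $n$,
$$\Pr[\max_iX_i^t\ge\ell]\le16\sqrt\kappa\Big(\frac2n+\frac tN\Big)\le32\sqrt{2/n}+\frac1{10}\le\frac15.$$

The two laws at time $t$ are at total variation distance at least $7/10$. One of them is therefore at distance more than $1/4$ from $g$, and $\tau(1/4)\ge t+1$. □

## 5 Conclusion

For all parameters, the chain of [10] has a mixing time bound that does not depend on the grid. For $\Delta\geq 2n$, with bounded parameters or a polynomially fine grid, its mixing time is $n^2/\kappa$ up to a logarithmic factor. Under the hypotheses of Corollary 1, the upper and lower bounds agree up to a constant.

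Two questions remain open. One is to close the gap between $\ln(1+\kappa)$ and $\ln(nU)$ in the other cases. The other is to find the order of the mixing time for unbounded parameters on coarse grids.

## References

[1] R. Bubley and M. Dyer, Path coupling: A technique for proving rapid mixing in Markov chains, Proc. 38th FOCS (1997), 223–231.

[2] P. Caputo, C. Labbé and H. Lacoin, Mixing time of the adjacent walk on the simplex, Ann. Probab. 48 (2020); arXiv:1904.01088.

[3] P. Caputo, F. Münch and J. Salez, Entropy and curvature: beyond the Peres–Tetali conjecture, arXiv:2401.17148.

[4] P. Caputo, M. Quattropani and F. Sau, Aldous' spectral gap phenomena in stochastic exchange models, arXiv:2609.10450.

[5] Q. Chen, J. Liu, M. Qin, L. J. Schulman, F. Song, P. Yao and M. Zhao, A tale of two walks: From Kac to KMP and back, arXiv:2609.38044.

[6] V. Jain and C. Mizgerd, Total variation cutoff for Kac's walk on the sphere, arXiv:2607.13401.

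[7] S. Kijima and T. Matsui, Rapidly mixing chain and perfect sampler for logarithmic separable concave distributions on simplex, DMTCS Proc. AD (2005), 371–382.

[8] S. Kim, M. Quattropani and F. Sau, Spectral gap of the KMP and other stochastic exchange models on arbitrary graphs, arXiv:2505.02400.

[9] T. Matsui and S. Kijima, Polynomial time perfect sampler for discretized Dirichlet distribution, The Grammar of Technology Development (2008), 179–199.

[10] T. Matsui, M. Motoki and N. Kamatani, A rapidly mixing approximate sampler of Dirichlet distribution, IPSJ SIG Notes, Algorithms 89-6 (2003). See also: Polynomial time approximate sampler for discretized Dirichlet distribution, METR 2003-10, University of Tokyo.

[11] N. S. Pillai and A. Smith, Kac's walk on $n$-sphere mixes in $n\log n$ steps, Ann. Appl. Probab. 27 (2017), 631–650.

[12] J. K. Pritchard, M. Stephens and P. Donnelly, Inference of population structure using multilocus genotype data, Genetics 155 (2000), 945–959.

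[13] R. Pymar and N. Rivera, Mixing of the symmetric beta-binomial splitting process on arbitrary graphs, arXiv:2307.02406.

[14] A. Smith, A Gibbs sampler on the $n$-simplex, Ann. Appl. Probab. 24 (2014), 114–130.

## Appendix

We first compare $p(k)$ with $k/b$, for arbitrary $0<\alpha,\beta\le U$. We write $\mathrm E$ for expectation under $f_b$, with $L=b-K$. We write $\mathrm E'$ for expectation under $f_{b+1}$, with $L=b+1-K$. Define
$$\phi_\alpha(k)=k\big(1-(1-1/k)^\alpha\big),\qquad\delta_\alpha(k)=\phi_\alpha(k)-\alpha,$$
so that $(k-1)^\alpha=k^{\alpha-1}(k-\phi_\alpha(k))$. We have $\delta_\alpha(1)=1-\alpha$. Bernoulli's inequality and Taylor's formula give
$$0\le\phi_\alpha\le\max\{1,\alpha\},\qquad|\delta_\alpha(k)|\le\frac{2(1+\alpha)^2}k,\qquad\delta_\alpha\ge0\ \text{ if }\alpha\le1.$$
Put $\phi=\phi_\alpha(K)+\phi_\beta(L)$ and $\delta=\phi-\alpha-\beta$.

Draw $K$ from $f_b$ and raise it by one with probability $K/b$. With $l=b+1-k$, the resulting law is
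$$\tilde f(k)=\frac{(k-1)^\alpha l^{\beta-1}+k^{\alpha-1}(l-1)^\beta}{b\Sigma_b}=\frac{\Sigma_{b+1}}{b\Sigma_b}\big(b+1-\phi_\alpha(k)-\phi_\beta(l)\big)f_{b+1}(k).$$
Summing over $k$ gives
$$b\,\Sigma_b/\Sigma_{b+1}=b+1-\mathrm E'\phi.\tag{18}$$
The distribution function of $\tilde f$ is $F_b(k)-(k/b)f_b(k)$. Therefore
$$r(k):=f_b(k)\Big(p(k)-\frac kb\Big)=\sum_{k'\le k}\big(\tilde f(k')-f_{b+1}(k')\big)=\frac{\mathrm E'[\delta-\mathrm E'\delta;\ K>k]}{b+1-\mathrm E'\phi}.\tag{19}$$

*Proof of Lemma 3.* Since $0\le\phi\le2U$, we have $\tilde f\ge(1-2U/b)f_{b+1}$. Hence $|r(k)|\le2U/b$, and
$$\mathrm E[p(K);K<\theta b]\le\theta+\theta b\cdot2U/b\le3U\theta.$$

Put $b'=b/(3U)$. For $1\le k\le b'$, the factor $(1-k/b)^{\beta-1}$ lies in $[1/2,2]$. So, for every $\alpha$,
$$f_b(k)\le4k^{\alpha-1}/W_\alpha(b')\qquad(1\le k\le b').\tag{20}$$
If $\alpha\ge1$, the weights $k^{\alpha-1}$ are nondecreasing. For $1\le s\le b'$ we then get $\Pr[K\le s]\le4\lfloor s\rfloor/\lfloor b'\rfloor\le24Us/b$. For other $s$ the bound is trivial. □

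*Proof of Lemma 4.* We may replace $U$ by $\max\{2,\beta\}$. This only strengthens (3), and regular pairs remain regular. We write $\asymp$ for equality up to absolute constant factors. Put
$$Q=\mathrm E[KL]/b^2,\qquad q=\mathrm E[p(K)(1-p(K))].$$

**(a) The case $b<b_0$.** Clearly $Q\ge1/(2b)$. To bound $q$, put $\bar A(k)=f_b(k)-A(k)$ for $1\le k\le b-1$, and $A(0)=\bar A(b)=0$. Then $f_{b+1}(k)=A(k-1)+\bar A(k)$ for $1\le k\le b$.

Let $k^*$ be the first index in $\{1,\dots,b-1\}$ with $\bar A(k^*)\le A(k^*)$, or $k^*=b$ if there is none. Then
$$q\ge\frac12\sum_{k=1}^{b-1}\min\{A(k),\bar A(k)\}\ge\frac{A(k^*-1)+\bar A(k^*)}2=\frac{f_{b+1}(k^*)}2\ge\frac{b^{-2U-1}}2.$$
Also $\mathrm E[1-\xi]\ge\mathrm E[\xi(1-\xi)]$, the left sides of (4) are at most $\ln b$, and $1/\ln b\le\hat\alpha\le2U$. So (3) and (4) hold with a constant depending only on an upper bound for $U$. For a regular pair in this case we have $U=2$, and the constant is absolute.

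From now on $b\ge b_0$. Since $\alpha\le\beta$, we have $f_b(k)\ge f_b(b-k)$ for $k\le b/2$. Thus $\Pr[K\le b/2]\ge1/2$ and $\mathrm E[L/b]\ge1/2$. In the two remaining cases we prove (4) and
$$Q\ge c\,\frac{\hat\alpha}U,\qquad\frac\beta U\mathrm E[K/b]\le CQ,\qquad\mathrm E|p(K)-K/b|\le CQ,\qquad q\ge cQ.\tag{21}$$
These imply (3) for both choices of $\xi$. For the last inequality of (3), use $\mathrm E[1-p(K)]\ge\max\{cQ,\frac12-CQ\}$.

**(b) The case $b\ge b_0$ and $\beta\le1/2$.** Here $U=2$. Comparison with an integral gives $W_\alpha(b/2)\asymp W_\alpha(b)\asymp b^\alpha/\hat\alpha$, and likewise for $\beta$. Splitting $\Sigma_b$ at $b/2$ then gives $\Sigma_b\asymp b^{\alpha+\beta-1}/\hat\alpha$. With $l=b-k$,
$$f_b(k)\asymp\frac{\hat\alpha}b\Big(\frac kb\Big)^{\alpha-1}\Big(\frac lb\Big)^{\beta-1}.\tag{22}$$
Hence $Q\asymp\hat\alpha$ and $\beta\,\mathrm E[K/b]\le C\hat\alpha\beta b^{-\beta}W_\beta(b)\le C\hat\alpha$. Inequality (4) follows from $\ln(b/\max\{K,L\})\le4KL/b^2$.

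By (22) for $b+1$,
$$\mathrm E'|\delta|\le C\,\mathrm E'\Big[\frac1K+\frac1L\Big]\le C\hat\alpha\sum_{k=1}^b\Big(\frac1k+\frac1{b+1-k}\Big)^2\le C\hat\alpha.$$
So (19) gives $|r(k)|\le C\hat\alpha/b$, which proves the third inequality of (21). With (22), it also gives $|p(k)-k/b|\le C\sqrt{kl}/b$. Thus there is an absolute constant $c_2>0$ such that $p(k)<1/4$ for $k\le2c_2b$, and $p(k)>3/4$ for $l\le2c_2b$.

The definition of $A$ gives
$$p(k)=p(k-1)\frac{f_b(k-1)}{f_b(k)}+1-\frac{f_{b+1}(k)}{f_b(k)}.$$
For $k,l\ge c_2b$ both ratios are $1+O(1/b)$, where we use (18) for the second. So $p$ changes by $O(1/b)$ per step in this range. If $C_0$ is large, at least $cb$ values of $k$ therefore have $1/4\le p(k)\le3/4$. Each has probability at least $c\hat\alpha/b$, and $q\ge cQ$ follows.

**(c) The case $b\ge b_0$ and $\beta>1/2$.** Here $\beta\asymp U$. By (20),
$$\mathrm E[1/K]\le\frac1{b'}+\frac{4\sum_{k\le b'}k^{\alpha-2}}{W_\alpha(b')}.$$
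The last quotient is four times the mean of $1/k$ under the weights $k^{\alpha-1}$, so it is nonincreasing in $\alpha$. It is $O(1/\ln b')$ at $\alpha=0$ and $O(1/\sqrt{b'})$ at $\alpha=1/2$. The same estimates apply to $L$ and to $\mathrm E'$. Since $b\ge C_0U^{10}$ with $C_0$ large, the following hold under both $\mathrm E$ and $\mathrm E'$:
$$\mathrm E|\delta_\beta(L)|\le b^{-1/4},\qquad\mathrm E|\delta_\alpha(K)|\le\begin{cases}b^{-1/4}&(\alpha\ge1/2),\\C/\ln b&(\alpha<1/2).\end{cases}\tag{23}$$

The function $k^\alpha(b-1-k)^\beta$ vanishes at $k=0$ and $k=b-1$. Summing its increments gives $\mathrm E[K\phi_\beta(L)]=\mathrm E[L\phi_\alpha(K)]$, that is,
$$(\alpha+\beta)\mathrm E[K/b]=\alpha+\mathrm E[(L/b)\delta_\alpha(K)]-\mathrm E[(K/b)\delta_\beta(L)].$$
By (23), the right side is at most $C\hat\alpha$. It is also at least $\alpha-2b^{-1/4}$, because $\delta_\alpha\ge0$ for $\alpha<1/2$. This lower bound is at least $c\hat\alpha$ if $\alpha\ge1/\ln b$.

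If $\alpha<1/\ln b$, then $f_b(k)\le2e\,f_b(1)/k$ for $k\le b/2$. Since $\Pr[K\le b/2]\ge1/2$, we get $f_b(1)\ge c/\ln b$. The middle term on the right side is at least $f_b(1)/4$, so the right side is again at least $c\hat\alpha$. In all cases,
$$\mathrm E[K/b]\asymp\hat\alpha/\beta.$$

Next we indicate the parameters by subscripts. Raising the first parameter makes $K$ stochastically larger, and raising a common parameter makes $KL$ stochastically larger. Hence
$$\mathrm E_{\alpha+1,\beta}\Big(\frac bL\Big)^{1/4}\le\mathrm E_{\beta+1,\beta}\Big(\frac bL\Big)^{1/4}\le2\,\mathrm E_{\beta,\beta}\Big(\frac{b^2}{KL}\Big)^{1/4}\le2\,\mathrm E_{1/2,1/2}\Big(\frac{b^2}{KL}\Big)^{1/4}\le C.$$
By Jensen's inequality, $\mathrm E_{\alpha+1,\beta}[L/b]\ge c$. Therefore
$$Q=\mathrm E[K/b]\ \mathrm E_{\alpha+1,\beta}[L/b]\asymp\hat\alpha/\beta,$$
which proves the first two inequalities of (21). Since $-\ln(1-x)\le Cx(1-x)^{-1/4}$ on $[0,1)$, we also have
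$$\mathrm E\ln(b/L)\le C\,\mathrm E[K/b]\ \mathrm E_{\alpha+1,\beta}(b/L)^{1/4}\le C\hat\alpha/\beta.$$
This proves both parts of (4).

Finally, Lemma 1 gives $\mathrm E'K\le\mathrm EK+1\le2\mathrm EK$. By (19), (23) and $K|\delta_\alpha(K)|\le2(1+U)^2$,
$$\mathrm E|p(K)-K/b|=\sum_k|r(k)|\le\frac2b\big(\mathrm E'[K|\delta|]+\mathrm E'K\cdot\mathrm E'|\delta|\big)\le C\Big(\frac{U^2}b+b^{-1/4}+\frac Q{\ln b}\Big).$$
We have $U\le b^{1/10}$ and $Q\ge cb^{-1/10}/\ln b$, so the right side is at most $Q/2$ when $C_0$ is large. The function $x(1-x)$ is 1-Lipschitz on $[0,1]$, so $q\ge Q/2$. This completes the proof of (21). □
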